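# A Short Convergence Proof for Gradient-Tracking in Leaderless Multi-Cluster Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient-tracking algorithm of Zimmermann, Tatarenko, Willert and Adamy for multi-cluster games over directed graphs. Their main theorem states that, in a strongly monotone game, the estimates of all agents converge linearly to the unique Nash equilibrium. We give a short, self-contained proof. In suitable coordinates, the algorithm is a fixed linear map plus a perturbation proportional to the step-size. The linear map conserves a corrected average, and a telescoping sum shows that, at consensus, the perturbation acts on this average as a rescaled game mapping. Linear convergence then follows by expanding one square.

## I. Introduction

Multi-cluster games model systems in which groups compete while the members of each group cooperate. Examples are companies that own several factories and microgrids that share an energy market. Each agent knows only its own cost function and must learn the decisions of the others through a network. Zimmermann, Tatarenko, Willert and Adamy [1] adapted the push-pull method [2] to such games, allowing directed communication and requiring no cluster leaders.

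Their proof of linear convergence follows [2] and the analysis of Meng and Li [3]. It bounds the optimality gap, the consensus error and the tracking error in terms of each other, using a four-part supporting lemma and nine coupling constants. It then differentiates an eigenvalue of the resulting $3\times3$ matrix. For related algorithms on directed graphs, Pang and Hu [4] also use three coupled inequalities, while Zhou et al. [5] give a Lyapunov analysis with four error variables. Constrained games are treated in [6]. Another route to results of this kind is singular perturbation theory [7], [8], where Lyapunov functions for a reduced system and a boundary-layer system are joined by an interconnection theorem.

In this paper, we prove the theorem of [1] with a single error vector and a single norm. The ingredients have precedents. Subtracting the gradient from the tracking variable is a known change of coordinates in distributed optimization [9]–[11]. Using monotonicity only on the consensus subspace, and letting the network absorb the cross terms, is the restricted monotonicity argument for games without tracking [12]–[14]. Norms weighted by Perron vectors appear in [4], [14]. In stochastic optimization, Alghunaim [15] combines consensus and tracking errors in one quantity, and Wang et al. [16] correct the push-pull average by means of a Poisson identity, a device related to our conserved quantity.

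Our contribution is the following. 1) We construct an inner product in which the restricted monotonicity argument applies to the whole state of the algorithm, trackers included. No separate estimate of the consensus error, the tracking error or the increments of the iterates is needed. 2) We obtain the full theorem of [1], using only linear algebra, the Perron–Frobenius theorem and Banach's fixed point theorem. 3) We show by an example that one estimate in [1] fails for coupled games, and that our inner product avoids this problem.

## II. Notation and Graphs

There are $n$ agents, divided into clusters $h=1,\dots,H$ and numbered cluster by cluster. Cluster $h$ has a set $\mathcal A_h$ of $n_h$ agents and a decision $x^h\in\mathbb R^{q_h}$. The joint decision is $x=(x^h,x^{-h})\in\mathbb R^q$, where $q=\sum_h q_h$. Decisions and gradients are row vectors, and $\mathbf 1$ is the all-ones column.

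We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, a matrix or a pair of matrices. The spectral radius is $\rho(\cdot)$, and $\operatorname{diag}\{A_h\}$ is the block diagonal matrix with possibly rectangular blocks $A_1,\dots,A_H$. The directed graph of a non-negative square matrix $A$ has an edge $(j,i)$ whenever $A_{ij}>0$.

## III. Preliminaries

### A. Communication

Gradient information is exchanged inside cluster $h$ with weights $C^h\in\mathbb R^{n_h\times n_h}$. Decision estimates are exchanged across the whole network with weights $R\in\mathbb R^{n\times n}$.

**Assumption 1.** Each $C^h$ is non-negative, satisfies $\mathbf 1^TC^h=\mathbf 1^T$, and has a positive diagonal and a strongly connected graph.

**Assumption 2.** The matrix $R$ is non-negative, satisfies $R\mathbf 1=\mathbf 1$, and has a positive diagonal and a strongly connected graph.

We use the Perron–Frobenius theorem in the following form [17, Ch. 8].

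**Lemma 1.** *Let $A$ be row-stochastic with a positive diagonal and a strongly connected graph. Then $1$ is an algebraically simple eigenvalue of $A$, and all other eigenvalues have modulus less than $1$. Moreover, $A^k\to\mathbf 1z^T$ for a positive vector $z$ with $z^TA=z^T$ and $z^T\mathbf 1=1$.*

Let $u$ and $v^h$ be these vectors for $R$ and $(C^h)^T$, respectively, and let $u^h$ be the part of $u$ indexed by $\mathcal A_h$. Put

$$
C=\operatorname{diag}\{C^h\},\qquad V=\operatorname{diag}\{v^h\mathbf 1^T\},\qquad d_h=(u^h)^Tv^h>0,\qquad D=\operatorname{diag}\{d_hI_{q_h}\}.
$$

Then

$$
u^TR=u^T,\qquad VC=V,\qquad C^k\to V. \tag{1}
$$

### B. Norms

The next lemma is Lyapunov's classical construction.

**Lemma 2.** *Let $A$ be a linear map of a finite-dimensional Euclidean space with $\rho(A)<1$. Then $\|b\|_A^2=\sum_{k\ge0}|A^kb|^2$ defines an inner product norm, and there is $\gamma\in(0,1]$ such that $\|Ab\|_A^2\le(1-\gamma)\|b\|_A^2$ for all $b$.*

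*Proof.* The powers of $A$ decay geometrically, so the series converges to a positive definite quadratic form. We have $\|Ab\|_A^2=\|b\|_A^2-|b|^2$, and equivalence of norms gives $|b|^2\ge\gamma\|b\|_A^2$ for some $\gamma\in(0,1]$. ∎

## IV. Multi-Cluster Games and Gradient-Tracking

### A. Problem formulation

Agent $i\in\mathcal A_h$ has a cost $f_i^h:\mathbb R^q\to\mathbb R$, and cluster $h$ seeks to minimize $F^h=\sum_{i\in\mathcal A_h}f_i^h$ over $x^h$. The game mapping is

$$
M(x)=(g^1(x),\dots,g^H(x)),\qquad g^h(x)=\sum_{i\in\mathcal A_h}\nabla_{x^h}f_i^h(x).
$$

The agents must agree on a point $x^*$ that satisfies the social welfare condition

$$
g^h(x^*)=0\qquad\text{for all }h \tag{2}
$$

and the Nash equilibrium condition

$$
F^h(x^*)\le F^h\big(x^h,(x^*)^{-h}\big)\qquad\text{for all }h\text{ and }x^h. \tag{3}
$$

**Assumption 3.** Each $f_i^h$ is convex and continuously differentiable. There is $L>0$ such that, for all $h$, $i\in\mathcal A_h$ and $x,\tilde x\in\mathbb R^q$,

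$$
|\nabla_{x^h}f_i^h(x)-\nabla_{x^h}f_i^h(\tilde x)|\le L|x-\tilde x|.
$$

**Assumption 4.** There is $\mu>0$ such that $(M(x)-M(\tilde x))(x-\tilde x)^T\ge\mu|x-\tilde x|^2$ for all $x,\tilde x\in\mathbb R^q$.

**Remark 1.** As printed in [1], Assumption 3 also contains the stronger bound $L|x^h-\tilde x^h|$. Taken literally, this makes $g^h$ independent of the other clusters' decisions. We use only the weaker bound, so our proof covers both readings.

**Lemma 3.** *Under Assumptions 3 and 4, conditions (2) and (3) are equivalent and have exactly one solution $x^*$.*

*Proof.* The function $F^h(\cdot,x^{-h})$ is convex with gradient $g^h$, which gives the equivalence. The mapping $M$ is $nL$-Lipschitz. Hence $x\mapsto x-\tau M(x)$ multiplies squared distances by at most $1-2\tau\mu+\tau^2n^2L^2$, which is less than $1$ for small $\tau>0$. By Banach's theorem it has exactly one fixed point, so $M$ has exactly one zero. ∎

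### B. Algorithm

Row $i$ of $X\in\mathbb R^{n\times q}$ is agent $i$'s estimate $x_i$ of the joint decision. Let $G^h(X)\in\mathbb R^{n_h\times q_h}$ have the rows $\nabla_{x^h}f_i^h(x_i)$, $i\in\mathcal A_h$, and put $G(X)=\operatorname{diag}\{G^h(X)\}$. The map $G$ is $L$-Lipschitz, and at a consensus,

$$
VG(\mathbf 1x)=\operatorname{diag}\{v^hg^h(x)\},\qquad u^TVG(\mathbf 1x)=M(x)D. \tag{4}
$$

With the tracking variables collected in the block diagonal matrix $Y(k)\in\mathbb R^{n\times q}$, the algorithm [1, Eqs. (11), (13)] is

$$
\begin{aligned}
X(k+1)&=R\big(X(k)-\alpha Y(k)\big),\\
Y(k+1)&=CY(k)+G(X(k+1))-G(X(k)).
\end{aligned} \tag{5}
$$

Here $X(0)$ is arbitrary, $Y(0)=G(X(0))$, and the step-size $\alpha>0$ is constant.

### C. Convergence

Assumptions 1–4 are in force throughout this subsection. Put $\Delta(Z)=G(\mathbf 1x^*+Z)-G(\mathbf 1x^*)$, and define the error $e(k)=(Z(k),W(k))$ by

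$$
Z(k)=X(k)-\mathbf 1x^*,\qquad W(k)=\alpha\big(Y(k)-\Delta(Z(k))\big).
$$

By (5), $Z(k+1)=R(Z(k)-\alpha Y(k))$ and $W(k+1)=\alpha CY(k)-\alpha\Delta(Z(k))$. Substituting $\alpha Y=W+\alpha\Delta(Z)$ gives

$$
e(k+1)=Pe(k)-\alpha\Phi(e(k)), \tag{6}
$$

where

$$
P(Z,W)=\big(R(Z-W),\,CW\big),\qquad \Phi(Z,W)=\big(R\Delta(Z),\,(I-C)\Delta(Z)\big).
$$

Neither map depends on $\alpha$. The map $P$ is linear, and $\Phi$ is Lipschitz with $\Phi(0)=0$. We work in the space

$$
\mathcal S=\{(Z,W)\in\mathbb R^{n\times q}\times\mathbb R^{n\times q}: VW=0\}.
$$

Both maps send $\mathcal S$ into itself because $VC=V$. Also $e(0)\in\mathcal S$, because $VW(0)=\alpha VG(\mathbf 1x^*)=0$ by (2) and (4). Finally, $P$ is the identity on the consensus subspace

$$
\mathcal U=\{(\mathbf 1a,0):a\in\mathbb R^q\}\subseteq\mathcal S.
$$

We first choose a geometry in which $P$ contracts the directions orthogonal to $\mathcal U$, while $-\Phi$ points inward along $\mathcal U$.

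**Proposition 1.** *Let $m=\mu\min_hd_h$. There are an inner product $\langle\cdot,\cdot\rangle$ on $\mathcal S$, with norm $\|\cdot\|$, and a constant $\gamma\in(0,1]$, both independent of $\alpha$ and of the costs, such that*

*(a) $Pb\in\mathcal U^\perp$ and $\|Pb\|^2\le(1-\gamma)\|b\|^2$ for all $b\in\mathcal U^\perp$;*

*(b) $\langle p,\Phi(p)\rangle\ge m\|p\|^2$ for all $p\in\mathcal U$.*

The proof, given in the Appendix, takes $\mathcal U^\perp$ to be the kernel of the corrected average $u^T(Z-\sum_{k\ge0}C^kW)$, which $P$ conserves.

Let $\ell\ge m$ be a Lipschitz constant of $\Phi$ in the norm $\|\cdot\|$. The next proposition is the only estimate of the iteration that we need.

**Proposition 2.** *For all $e\in\mathcal S$ and $\alpha>0$,*

$$
\|Pe-\alpha\Phi(e)\|^2\le\theta(\alpha)\|e\|^2,\qquad \theta(\alpha)=1-2m\alpha+\frac{10\ell^2}{\gamma}\alpha^2 .
$$

*Proof.* Write $e=p+b$ with $p\in\mathcal U$ and $b\in\mathcal U^\perp$. Then $Pe=p+Pb$, so (a) gives $\|Pe\|^2\le\|e\|^2-\gamma\|b\|^2$. By (a), (b) and the Cauchy–Schwarz inequality,

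$$
\begin{aligned}
\langle Pe,\Phi(e)\rangle&=\langle p,\Phi(p)\rangle+\langle p,\Phi(e)-\Phi(p)\rangle+\langle Pb,\Phi(e)\rangle\\
&\ge m\big(\|e\|^2-\|b\|^2\big)-\ell\|p\|\|b\|-\ell\|b\|\|e\|\\
&\ge m\|e\|^2-3\ell\|b\|\|e\|.
\end{aligned}
$$

Expanding the square therefore yields

$$
\|Pe-\alpha\Phi(e)\|^2\le(1-2m\alpha+\ell^2\alpha^2)\|e\|^2+6\alpha\ell\|b\|\|e\|-\gamma\|b\|^2 .
$$

Maximizing over $\|b\|$ bounds the last two terms together by $9\alpha^2\ell^2\|e\|^2/\gamma$. The claim follows from $1+9/\gamma\le10/\gamma$. ∎

We can now prove the main theorem of [1]. The restriction to a small step-size, which enters there through [1, Prop. 2], is stated explicitly.

**Theorem 1.** *Under Assumptions 1–4, the game has a unique Nash equilibrium $x^*$, and $x^*$ satisfies (2) and (3). Let*

$$
0<\alpha<\bar\alpha:=\frac{\gamma m}{5\ell^2}.
$$

*Then $\theta(\alpha)\in(0,1)$, and for every $X(0)$ there is a constant $c$ such that the iterates of (5) satisfy*

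$$
|x_i(k)-x^*|\le c\,\theta(\alpha)^{k/2}\qquad\text{for all }i=1,\dots,n\text{ and }k\ge0.
$$

*In particular, the agents reach consensus on $x^*$ at a linear rate.*

*Proof.* The statements about $x^*$ are Lemma 3. The choice of $\alpha$ gives $\theta(\alpha)<1$, and $\theta(\alpha)>(1-m\alpha)^2\ge0$. By (6) and Proposition 2, $\|e(k)\|\le\theta(\alpha)^{k/2}\|e(0)\|$. Since $x_i(k)-x^*$ is a row of $Z(k)$, equivalence of norms finishes the proof. ∎

**Remark 2.** The inner product does not depend on the costs, so $\ell$ can be taken proportional to $L$. At $\alpha=\bar\alpha/2$ we then have $\theta=1-\gamma m^2/(10\ell^2)=1-\kappa(\mu/L)^2$, where $\kappa>0$ depends only on the weight matrices and the dimensions. We do not optimize $\kappa$.

## V. Example

The inner product of Proposition 1 weights the decision of cluster $h$ by $1/d_h$. A small game shows why.

Take two clusters with one agent each, scalar decisions $x=(s,t)$, and the convex costs

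$$
f^1=\tfrac12(s+4t)^2,\qquad f^2=\tfrac12(t-4s)^2.
$$

Then $M(x)=(s+4t,\;t-4s)$, $\mu=1$ and $x^*=0$. Let $C^1=C^2=1$ and $R=\mathbf 1u^T$ with $u^T=(3/4,1/4)$. Our Assumptions 1–4 hold, and $D=\operatorname{diag}\{3/4,1/4\}$.

At $x=(1,-1)$ we have $M(x)Dx^T=-\tfrac94+\tfrac54=-1$. Hence the averaged step $x\mapsto x-\alpha M(x)D$ increases the Euclidean distance to $x^*$ for every $\alpha>0$. Part 1 of Lemma 4 in the arXiv version of [1] asserts that this step contracts for small $\alpha$. That estimate therefore does not hold under the coupled reading of Assumption 3 described in Remark 1.

With the weight $D^{-1}$, the factor $D$ cancels, and the relevant product is $M(x)x^T=|x|^2$. Theorem 1 applies to this game, so the conclusion of [1] stands.

## VI. Conclusion

We proved linear convergence of gradient-tracking in leaderless multi-cluster games from one conserved quantity and one expansion of a squared norm. The graphs enter only through Proposition 1, and the step-size only through a scalar quadratic. It would be interesting to know whether the argument can be kept equally short for constrained games, where a projection does not in general respect the conserved quantity.

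## Appendix

### Proof of Proposition 1

*The inner product.* By (1), the powers of $W\mapsto CW$ tend to zero on the invariant subspace $\{W:VW=0\}$. This map therefore has spectral radius less than $1$ there, and we can define the linear map

$$
\pi:\mathcal S\to\mathbb R^q,\qquad \pi(Z,W)=u^T\Big(Z-\sum_{k\ge0}C^kW\Big).
$$

It satisfies $\pi(\mathbf 1a,0)=a$. Since $u^TR=u^T$, it also satisfies

$$
\pi(P(Z,W))=u^T\Big(Z-W-\sum_{k\ge1}C^kW\Big)=\pi(Z,W).
$$

Hence $\mathcal S=\mathcal U\oplus\ker\pi$, and both summands are invariant under $P$.

The map $P$ is block triangular. Its diagonal blocks are $Z\mapsto RZ$, which consists of $q$ copies of $R$, and the map $W\mapsto CW$ just considered. By Lemma 1, $P$ has the eigenvalue $1$ with algebraic multiplicity $q$, and all its other eigenvalues have modulus less than $1$. The $q$-dimensional fixed space $\mathcal U$ accounts for this whole multiplicity. Thus $A=P|_{\ker\pi}$ has $\rho(A)<1$. Using Lemma 2, define

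$$
\|(\mathbf 1a,0)+b\|^2=aD^{-1}a^T+\|b\|_A^2\qquad(a\in\mathbb R^q,\ b\in\ker\pi).
$$

*Part (a).* In the associated inner product, $\mathcal U^\perp=\ker\pi$. So (a) is Lemma 2.

*Part (b).* By (1), the series $\sum_{k\ge0}C^k(I-C)$ telescopes to $I-V$. Therefore

$$
\pi(\Phi(Z,W))=u^T\big(R-(I-V)\big)\Delta(Z)=u^TV\Delta(Z).
$$

For $p=(\mathbf 1a,0)$, equation (4) turns this into $\pi(\Phi(p))=\big(M(x^*+a)-M(x^*)\big)D$. By Assumption 4,

$$
\langle p,\Phi(p)\rangle=\pi(\Phi(p))\,D^{-1}a^T=\big(M(x^*+a)-M(x^*)\big)a^T\ge\mu|a|^2\ge m\|p\|^2 .\qquad∎
$$
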